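# A Short Proof of the Learning Foundation for Equilibrium in Misspecified Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esponda and Pouzo show that stable behavior of a Bayesian agent in a possibly misspecified Markov decision process is a Berk-Nash equilibrium, provided that she is impatient or her learning is exhaustive. We give a short, self-contained proof under the same assumptions. A comparison of two open sets of models locates the limit beliefs. An inequality that is linear in the belief then delivers optimality in both cases. The proof needs no uniform law of large numbers and no continuity of the Bayesian value function. The first step also reduces existence of equilibrium to Brouwer's theorem.

## 1 Introduction

The study of Bayesian learning with a wrong model goes back to Berk (1966), who showed that posteriors concentrate on the models closest to the truth in Kullback-Leibler divergence. Esponda and Pouzo (2016) built an equilibrium concept on this fact. Esponda and Pouzo (2015, henceforth EP) carried the concept to problems in which actions move a state variable. Their main result, Theorem 2, says when a steady state of the learning process must be an equilibrium. The goal of this paper is to prove that result more simply.

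EP's proof has two demanding parts. The first locates the limit beliefs. It bounds log-likelihood ratios uniformly over all models away from the best-fitting set. Because these ratios can be infinite, it requires a truncation argument and semicontinuity properties of the divergence (EP's Claims A and B and Lemmas 3 and 5). The second part passes optimality to the limit. It uses continuity of the value function and upper hemicontinuity of optimal behavior on the space of beliefs (EP's Lemma 4).

We replace the first part by a local comparison. Suppose that one model fits worse than another. Round the probabilities of the worse model up and those of the better model down, keeping the ranking. The rounded numbers are positive, and they bound the likelihood on two open sets. The set around the worse model therefore loses its posterior mass geometrically.

We avoid the second part altogether. The agent does at least as well as she would by ignoring what she learns, and no better than if the parameter were revealed to her next period. Comparing these two bounds gives an inequality that is linear in her belief and does not mention her value function, so it survives weak limits. Apart from the myopic case, impatience and exhaustive learning then play the same role: each makes a single strategy optimal for almost every model under the limit belief.

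The ingredients have precedents. Bounding a likelihood on a neighborhood of a rejected parameter is the idea of Wald (1949). Ganesh and O'Connell (1999) study finite-alphabet posteriors along deterministic sequences with convergent frequencies. Fudenberg, Lanzani and Strack (2023) obtain quantitative pathwise bounds, including for Markov models; we need only a qualitative statement. The two value bounds are familiar from partially observable control, where the upper one is called the QMDP bound (Littman, Cassandra and Kaelbling, 1995; Hauskrecht, 2000). Our contribution is to show that elementary forms of these ideas, all proved below, suffice for EP's theorem.

The paper is also related to later work on Berk-Nash equilibrium. For static problems, Esponda, Pouzo and Yamamoto (2021) derive concentration from a uniform law of large numbers, under a condition that prevents models from assigning zero probability to possible outcomes. Anderson, Duanmu, Ghosh and Khan (2022) extend existence and the learning foundation to infinite spaces by nonstandard analysis. Ghosh (2024) proves existence under monotonicity assumptions, and Zhu and Han (2026) under convexity and ergodicity assumptions. We keep EP's finite setting and add no assumptions.

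Sections 2 and 3 set out the model and treat existence. Section 4 contains the main theorem. All proofs are collected in the Appendix.

## 2 Markov Decision Processes

The environment and the solution concept are EP's.

**Definition 1.** A **Markov Decision Process** (MDP) consists of

- nonempty finite sets $\mathbb S$ of states and $\mathbb X$ of actions;
- nonempty feasible sets $\Gamma(s)\subseteq\mathbb X$, with graph $G=\{(s,x):x\in\Gamma(s)\}$;
- an initial distribution $q_0\in\Delta(\mathbb S)$ and a transition function $Q:G\to\Delta(\mathbb S)$;
- a payoff function $\pi:G\times\mathbb S\to\mathbb R$ and a discount factor $\delta\in[0,1)$.

For any transition function $P$ and any transition $z=(s,x,s')$, write $P(z)=P(s'\mid s,x)$. The values of states and actions under $P$ solve
$$
V_P(s)=\max_{x\in\Gamma(s)}v_P(s,x),\qquad v_P(s,x)=\sum_{s'}P(s'\mid s,x)\{\pi(s,x,s')+\delta V_P(s')\}.\tag{1}
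$$

**Definition 2.** A **strategy** $\sigma$ assigns to each state $s$ a distribution $\sigma(\cdot\mid s)$ on $\Gamma(s)$. It is **optimal for** $P$ if $v_P(s,x)=V_P(s)$ whenever $\sigma(x\mid s)>0$.

A pure strategy $a$ selects one action $a(s)\in\Gamma(s)$ in each state. Its value $V_P^a$ solves (1) with the maximum replaced by the choice $x=a(s)$.

By the contraction mapping theorem, $V_P$ and $V^a_P$ are unique, and they lie between $\min\pi/(1-\delta)$ and $\max\pi/(1-\delta)$. Value iteration from zero converges uniformly in $P$, so $V_P$, $v_P$ and $V_P^a$ are continuous in $P$. By uniqueness, $V_P^a=V_P$ when $a$ is optimal for $P$.

**Definition 3.** A distribution $m\in\Delta(G)$ is **stationary** given $\sigma$ if
$$
m(s',x')=\sigma(x'\mid s')\sum_{(s,x)\in G}m(s,x)Q(s'\mid s,x)\quad\text{for all }(s',x')\in G.\tag{2}
$$

Let $Z=\{z:Q(z)>0\}$ be the set of possible transitions. For $m\in\Delta(G)$, define $m\otimes Q\in\Delta(Z)$ by $(m\otimes Q)(s,x,s')=m(s,x)Q(s'\mid s,x)$.

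## 3 Subjective Markov Decision Processes

### 3.1 Setup

**Definition 4.** A **Subjective Markov Decision Process** (SMDP) adds to an MDP a nonempty family $(Q_\theta)_{\theta\in\Theta}$ of transition functions. It is **regular** if

- $\Theta$ is compact in a Euclidean space;
- $\theta\mapsto Q_\theta$ is continuous;
- $\hat\Theta=\{\theta:Q_\theta(z)>0\text{ for all }z\in Z\}$ is dense in $\Theta$.

We assume regularity throughout. We write $V_\theta,v_\theta,V^a_\theta$ for the values under $Q_\theta$, and $\bar Q_\mu=\int Q_\theta\,\mu(d\theta)$ for $\mu\in\Delta(\Theta)$.

Convergence of beliefs means weak convergence. We use two textbook facts about it. Every sequence in $\Delta(\Theta)$ has a convergent subsequence, and $\mu_n\to\mu$ implies $\mu(U)\le\liminf\mu_n(U)$ for open $U$.

### 3.2 Equilibrium

**Definition 5.** Let $m\in\Delta(G)$ and $p=m\otimes Q$. The **weighted Kullback-Leibler divergence** and the set of **closest parameter values** are
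$$
K_Q(m,\theta)=\sum_{z:\,p(z)>0}p(z)\ln\frac{Q(z)}{Q_\theta(z)}\in[0,\infty],\qquad \Theta_Q(m)=\arg\min_{\theta\in\Theta}K_Q(m,\theta).
$$

The first lemma involves no randomness. Given a full-support $\mu_0\in\Delta(\Theta)$, an integer $n\ge1$ and $p\in\Delta(Z)$, define the probability measure
$$
\nu_{n,p}(d\theta)\ \propto\ \prod_{z\in Z}Q_\theta(z)^{np(z)}\,\mu_0(d\theta),\tag{3}
$$
with $0^0=1$. The product is continuous in $\theta$ and positive on $\hat\Theta$, so the normalizing constant is positive. When $p$ is the frequency distribution of $n$ observed transitions, $\nu_{n,p}$ is the posterior.

**Lemma 1.** *Suppose that $p_n\to m\otimes Q$ and $\nu_{n,p_n}\to\mu$ along some sequence of integers $n\to\infty$. Then the support of $\mu$ is contained in $\Theta_Q(m)$.*

*Proof.* In the Appendix.

**Definition 6.** A pair $(\sigma,m)$ is a **Berk-Nash equilibrium** if, for some $\mu\in\Delta(\Theta)$,

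(i) $\sigma$ is optimal for $\bar Q_\mu$,

(ii) $\mu(\Theta_Q(m))=1$, and

(iii) $m$ is stationary given $\sigma$.

**Theorem 1** (EP, Theorem 1)**.** *Every regular SMDP has a Berk-Nash equilibrium.*

*Proof.* In the Appendix.

This result is a by-product of Lemma 1 and is not used later. EP apply the Kakutani-Fan-Glicksberg theorem to a correspondence on strategies, distributions and beliefs. We instead smooth beliefs by (3) and choices by the logit rule of McKelvey and Palfrey (1995), which leaves a continuous map of the simplex $\Delta(G)$. Smoothed choices also appear in Esponda and Pouzo (2016) and Zhu and Han (2026).

## 4 Equilibrium foundation

The agent now starts from a full-support prior $\mu_0$. After a transition $z$ with $\bar Q_\mu(z)>0$, she replaces the belief $\mu$ by
$$
B(z,\mu)(d\theta)=\frac{Q_\theta(z)}{\bar Q_\mu(z)}\,\mu(d\theta).\tag{4}
$$
For a bounded function $w$ on $\mathbb S\times\Delta(\Theta)$, let
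$$
T_xw(s,\mu)=\sum_{s'}\bar Q_\mu(s'\mid s,x)\bigl\{\pi(s,x,s')+\delta\,w\bigl(s',B(s,x,s',\mu)\bigr)\bigr\},
$$
where terms of zero probability are omitted. The operator $Tw(s,\mu)=\max_{x\in\Gamma(s)}T_xw(s,\mu)$ is a monotone contraction. Its fixed point $W$ is the agent's value function.

**Definition 7.** A **policy function** $f$ assigns a strategy $f(\cdot\mid\cdot,\mu)$ to each belief $\mu$. It is **optimal** if $T_xW(s,\mu)=W(s,\mu)$ whenever $f(x\mid s,\mu)>0$.

In period $t$ the agent holds belief $\mu_t$ and uses the strategy $\sigma_t=f(\cdot\mid\cdot,\mu_t)$. The action $x_t$ is drawn from $\sigma_t(\cdot\mid s_t)$ and the next state from $Q(\cdot\mid s_t,x_t)$. Let $\mathbf P^f$ be the resulting law of histories.

Let $m_t$ and $p_t$ be the frequency distributions of $(s_\tau,x_\tau)$ and of $(s_\tau,x_\tau,s_{\tau+1})$ over $0\le\tau<t$. (EP also count date $t$, which does not affect limits.) We discard the null set of histories with a transition outside $Z$. On all other histories, (4) is always defined and
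$$
\mu_t=\nu_{t,p_t}.\tag{5}
$$

**Definition 8.** A pair $(\sigma,m)$ is **stable** if $\sigma_t\to\sigma$ and $m_t\to m$ on a set $\mathcal H$ of histories with $\mathbf P^f(\mathcal H)>0$. It is **stable with exhaustive learning** if, on each history in $\mathcal H$, the sequence $(\mu_t)$ also has a limit point $\mu^*$ such that $B(z,\mu^*)=\mu^*$ for all $z\in G\times\mathbb S$ with $\bar Q_{\mu^*}(z)>0$.

The limit point may depend on the history. The next lemma is the only probabilistic step.

**Lemma 2.** *For any policy function, the following holds almost surely. If $m_t\to m$, then $p_t\to m\otimes Q$. If also $\sigma_t\to\sigma$, then $m$ is stationary given $\sigma$.*

*Proof.* In the Appendix.

The last lemma contains all that we use about optimal behavior.

**Lemma 3.** *If $T_xW(s,\mu)=W(s,\mu)$, then every pure strategy $a$ satisfies*
$$
\int V_\theta^a(s)\,\mu(d\theta)\le\int v_\theta(s,x)\,\mu(d\theta).\tag{6}
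$$

*Proof.* In the Appendix.

The left side of (6) is the payoff from following $a$ forever. The right side is the payoff from choosing $x$ and then being told $\theta$.

**Theorem 2** (EP, Theorem 2)**.** *There is a threshold $\bar\delta\in[0,1]$, determined by $\Gamma$, $\pi$ and $(Q_\theta)$, with the following property. In a regular SMDP with a full-support prior and an optimal policy function, $(\sigma,m)$ is a Berk-Nash equilibrium if either*

*(i) $\delta\le\bar\delta$ and $(\sigma,m)$ is stable, or*

*(ii) $\delta>\bar\delta$ and $(\sigma,m)$ is stable with exhaustive learning.*

*Proof.* In the Appendix.

Lemmas 1 and 2 give the belief and stationarity conditions, and (6) passes to the limit belief. For a myopic agent, (6) is already the optimality condition. Otherwise, either hypothesis supplies a strategy $a$ that is optimal for almost every model. Inequality (6) then says that the actions used by $\sigma$ lose nothing on average across models. Losses are nonnegative, so these actions are optimal for almost every model.

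The threshold is explicit. Let $r_\theta(s,x)=\sum_{s'}Q_\theta(s'\mid s,x)\pi(s,x,s')$ and $R=\max\pi-\min\pi$. Define
$$
g=\max_a\ \inf_{\theta,\ s,\ x\in\Gamma(s)\setminus\{a(s)\}}\bigl[r_\theta(s,a(s))-r_\theta(s,x)\bigr],\qquad
\bar\delta=\begin{cases}g/(g+R)&\text{if }g>0,\\ 0&\text{if }g\le0.\end{cases}\tag{7}
$$
If no state offers a choice, then $g=\infty$ and we set $\bar\delta=1$.

EP's statement asserts only that a threshold exists, but their proof proposes $\hat\delta/(\hat\delta+2M)$. Here $M=\max|\pi|$, and $\hat\delta$ is the infimum, over states and beliefs, of the expected current loss from an action that is not myopically optimal.

Our threshold is at least as large if $\hat\delta=0$. The same is true if the myopic optimum is always unique. In that case, for each $s$, the sets of beliefs at which the various actions are myopically optimal form a finite closed partition of the connected set $\Delta(\Theta)$. One action $a(s)$ is therefore optimal at every belief, so $g\ge\hat\delta$, while $R\le2M$.

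The remaining case has $\hat\delta>0$ together with ties. EP's proof passes over it by inferring uniqueness from $\hat\delta>0$. The following variant of their investment example shows that their formula can fail in this case.

**Example.** In period 0 the agent chooses Heads, Tails or Safe, each with current payoff zero. Safe pays $7/10$ in period 1 and reveals nothing. After Heads or Tails, a coin is tossed in periods 0 and 1. She receives 1 in period 1 if her side appears at least once, and zero otherwise. The state records her choice, the tosses so far, and the date up to 2. Each noninitial state has one action, and date-2 states are absorbing and pay zero.

Now give every action in every state a twin with the same transitions and a payoff lower by 1. Then $\hat\delta=M=1$, and EP's formula gives $1/3$. The coin is fair, and the agent has a uniform prior over its bias $\theta\in[0,1]$, so the SMDP is regular.

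Let $\delta>0$. The Bayesian agent values either bet at $\delta\int_0^1(1-\theta^2)\,d\theta=2\delta/3$. She chooses Safe, her belief never moves, and her behavior is stable. Under any fixed $\bar Q_\mu$, however, the tosses are independent with a common bias, so one of the bets is worth at least $3\delta/4$. Safe is therefore never chosen in equilibrium. The only valid threshold is $\bar\delta=0$, which is the value given by (7). $\square$

We close the section with two remarks.

**Remark 1.** *Beliefs.* EP's Lemma 5 also follows. For any policy function, almost surely on $\{m_t\to m\}$, Lemmas 1 and 2 show that every limit point of $(\mu_t)$ is supported in $\Theta_Q(m)$. By compactness, $\mu_t(U)\to1$ for every open $U\supseteq\Theta_Q(m)$.

**Remark 2.** *Exhaustive learning.* The proof of part (ii) uses only that one pure strategy is optimal for $\mu^*$-almost every model. This weaker condition suffices at every discount factor. It allows the agent to expect further learning, as long as the remaining models agree on an optimal strategy.

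## 5 Conclusion

EP's learning foundation follows from three elementary facts. Transition frequencies obey a law of large numbers, a model that fits worse than another has a neighborhood of vanishing posterior mass, and an optimal action satisfies the linear inequality (6). Like the original result, the argument characterizes steady states and leaves open whether behavior converges.

## Appendix

**Proof of Lemma 1.** Let $p=m\otimes Q$. The function $L(q)=\prod_{z\in Z}q(z)^{p(z)}$ is continuous on $[0,\infty)^Z$, and $K_Q(m,\theta)=\ln L(Q)-\ln L(Q_\theta)$.

Fix $\theta_0\notin\Theta_Q(m)$. The open set $\{\theta:L(Q_\theta)>L(Q_{\theta_0})\}$ is nonempty, so it contains some $\theta_1\in\hat\Theta$. For small $\varepsilon>0$, the vectors $b=Q_{\theta_0}+\varepsilon$ and $c=Q_{\theta_1}-\varepsilon$ are positive on $Z$ and satisfy $L(b)<L(c)$. The sets
$$
U_0=\{\theta:Q_\theta<b\text{ on }Z\},\qquad U_1=\{\theta:Q_\theta>c\text{ on }Z\}
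$$
are open neighborhoods of $\theta_0$ and $\theta_1$. In particular, $\mu_0(U_1)>0$. Bounding the product in (3) from above on $U_0$ and from below on $U_1$ gives
$$
\nu_{n,p_n}(U_0)\le\frac1{\mu_0(U_1)}\left[\prod_{z\in Z}\left(\frac{b(z)}{c(z)}\right)^{p_n(z)}\right]^n .
$$
The bracket converges to $L(b)/L(c)<1$, so the right side tends to zero. Hence $\mu(U_0)=0$, and $\theta_0$ is outside the support of $\mu$. $\square$

**Proof of Theorem 1.** Let $\mu_0$ be concentrated on a countable dense subset of $\hat\Theta$, with positive mass at each of its points. It has full support. Fix $n$, and for $m\in\Delta(G)$ define
$$
\mu^m=\nu_{n,\,m\otimes Q},\qquad \sigma^m(x\mid s)\ \propto\ \exp\{n\,v_{\bar Q_{\mu^m}}(s,x)\}\quad\text{for }x\in\Gamma(s).
$$
For $\theta\in\hat\Theta$, the product in (3) is continuous in $p$ and at most 1. By dominated convergence, $\bar Q_{\mu^m}$ is continuous in $m$, and hence so is $\sigma^m$. The right side of (2), with $\sigma=\sigma^m$, is thus a continuous map of the simplex $\Delta(G)$ into itself. By Brouwer's theorem it has a fixed point $m_n$. Denote the associated strategy and belief by $\sigma_n$ and $\mu_n$.

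Pass to a subsequence along which $(\sigma_n,m_n,\mu_n)\to(\sigma,m,\mu)$. Equation (2) holds in the limit, and $\mu(\Theta_Q(m))=1$ by Lemma 1. If $v_{\bar Q_\mu}(s,x)<v_{\bar Q_\mu}(s,y)$ for some $x,y\in\Gamma(s)$, then
$$
\sigma_n(x\mid s)\le\exp\bigl\{n\bigl[v_{\bar Q_{\mu_n}}(s,x)-v_{\bar Q_{\mu_n}}(s,y)\bigr]\bigr\}\to0 .
$$
Therefore $\sigma$ is optimal for $\bar Q_\mu$. $\square$

**Proof of Lemma 2.** For each of the finitely many $(s,x,s')\in G\times\mathbb S$, consider
$$
\begin{aligned}
\eta_\tau&=\mathbf 1\{s_\tau=s,\,x_\tau=x\}\,\bigl(\mathbf 1\{s_{\tau+1}=s'\}-Q(s'\mid s,x)\bigr),\\
\xi_\tau&=\mathbf 1\{s_\tau=s\}\,\bigl(\mathbf 1\{x_\tau=x\}-\sigma_\tau(x\mid s)\bigr).
\end{aligned}
$$
The first has mean zero given the history through $x_\tau$, and the second given the history through $s_\tau$. Each sequence is therefore orthogonal and bounded by 1.

By a classical argument, the average $A_t$ of the first $t$ terms of such a sequence tends to zero almost surely. Indeed, $E[A_t^2]\le1/t$, so $\sum_kA_{k^2}^2<\infty$ almost surely, and $|A_t|\le|A_{k^2}|+2/k$ for $k^2\le t<(k+1)^2$.

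Fix a history on which all these averages vanish in the limit and $m_t\to m$. The average of $\eta$ equals $p_t(s,x,s')-m_t(s,x)Q(s'\mid s,x)$, so $p_t\to m\otimes Q$. The numbers of visits to $s'$ at dates $0,\dots,t-1$ and at dates $1,\dots,t$ differ by at most one. Hence the state marginal of $m$ satisfies
$$
m_{\mathbb S}(s')=\sum_{(s,x)\in G}m(s,x)Q(s'\mid s,x).
$$
If also $\sigma_t\to\sigma$, the average of $\xi$ gives $m(s,x)=\sigma(x\mid s)\,m_{\mathbb S}(s)$. These two identities yield (2). $\square$

**Proof of Lemma 3.** For $u_\theta(s)$ continuous in $\theta$, write $\langle u\rangle(s,\mu)=\int u_\theta(s)\,\mu(d\theta)$. For every $(s,y)\in G$ and every $\mu$, the denominator in (4) cancels to give
$$
T_y\langle u\rangle(s,\mu)=\int\sum_{s'}Q_\theta(s'\mid s,y)\{\pi(s,y,s')+\delta u_\theta(s')\}\,\mu(d\theta).
$$
The terms omitted on the left integrate to zero on the right.

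Taking $u_\theta=V^a_\theta$ and $y=a(s)$ gives $T\langle V^a\rangle\ge\langle V^a\rangle$. Taking $u_\theta=V_\theta$ gives $T_y\langle V\rangle(s,\mu)=\int v_\theta(s,y)\,\mu(d\theta)$, and so $T\langle V\rangle\le\langle V\rangle$. Iterating the monotone contraction $T$ yields $\langle V^a\rangle\le W\le\langle V\rangle$. Thus, for $s,\mu,x$ as in the statement,
$$
\langle V^a\rangle(s,\mu)\le W(s,\mu)=T_xW(s,\mu)\le T_x\langle V\rangle(s,\mu)=\int v_\theta(s,x)\,\mu(d\theta).\qquad\square
$$

**Proof of Theorem 2.** Define $\bar\delta$ by (7). Since $\mathbf P^f(\mathcal H)>0$, we can fix a history in $\mathcal H$ on which (5) and Lemma 2 hold. Then $m$ is stationary given $\sigma$, and $p_t\to m\otimes Q$. Let $\mu^*$ be a limit point of $(\mu_t)$; in case (ii), take the one in Definition 8. By (5) and Lemma 1, $\mu^*(\Theta_Q(m))=1$.

If $\sigma(x\mid s)>0$, then $f(x\mid s,\mu_t)>0$ for all large $t$, so (6) holds at $\mu_t$. Its integrands are continuous in $\theta$. Therefore
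$$
\int\bigl[V_\theta^a(s)-v_\theta(s,x)\bigr]\,\mu^*(d\theta)\le0\quad\text{for every pure }a,\text{ whenever }\sigma(x\mid s)>0.\tag{8}
$$
If $\delta=0$, this reads $v_{\bar Q_{\mu^*}}(s,a(s))\le v_{\bar Q_{\mu^*}}(s,x)$ for every $a$. Then $\sigma$ is optimal for $\bar Q_{\mu^*}$, and we are done.

Let $\delta>0$. We claim that some pure strategy $a$ is optimal for $Q_\theta$ for $\mu^*$-almost every $\theta$.

*Case (i).* Here $0<\delta\le\bar\delta$, so $g\ge\delta R/(1-\delta)$. Let $a$ attain the maximum in (7). For all $\theta$, $s$ and $y\in\Gamma(s)\setminus\{a(s)\}$,
$$
v_\theta(s,a(s))-v_\theta(s,y)\ge g-\frac{\delta R}{1-\delta}\ge0 .
$$

*Case (ii).* If $\bar Q_{\mu^*}(z)>0$, then $B(z,\mu^*)=\mu^*$ says that the density in (4) equals 1, so $Q_\theta(z)=\bar Q_{\mu^*}(z)$ for $\mu^*$-almost every $\theta$. If $\bar Q_{\mu^*}(z)=0$, the same holds because $Q_\theta(z)\ge0$. Any pure $a$ that is optimal for $\bar Q_{\mu^*}$ therefore proves the claim.

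With this $a$, the integrand in (8) equals $V_\theta(s)-v_\theta(s,x)\ge0$ almost everywhere, so it vanishes almost everywhere. There are finitely many pairs $(s,x)$, so $\sigma$ is optimal for $Q_\theta$ for $\mu^*$-almost every $\theta$. Choose such a $\theta$ in $\Theta_Q(m)$. The point mass at $\theta$ makes $(\sigma,m)$ a Berk-Nash equilibrium. $\square$
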